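\documentclass[10pt,reqno]{amsart}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\def\Xset{\mathsf{X}}
\def\pE{\mathbb{E}}
\def\pP{\mathbb{P}}
\def\Cset{\mathbb{C}}
\def\rmd{\mathrm{d}}
\def\rmi{\mathrm{i}}
\def\one{\mathbf{1}}
\def\bQ{\mathbf{Q}}
\def\bL{\mathbf{L}}
\def\bP{\mathbf{P}}
\def\bT{\mathbf{T}}
\def\nQ{\overline{\mathbf{Q}}}
\def\nL{\overline{\mathbf{L}}}
\def\sv{\mathsf{s}}
\def\dens{\mathsf{p}}
\def\G{\mathcal{G}}
\def\bigo{\mathcal{O}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Dob}{Dob}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
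\numberwithin{equation}{section}

\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}\item[({\bf A\arabic{hypA}})]}{\end{itemize}}
\newcommand{\A}[1]{\textup{(\textbf{A\ref{#1}})}}

\begin{document}

\title[The Lyapunov spectrum of backward sampling]{The Lyapunov spectrum of backward sampling: a sharp threshold for the number of draws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Backward sampling with $M$ draws per particle, as used in the PaRIS smoother and in recent variance estimators for particle filters, applies a new sparse $N\times N$ random matrix at each time step. We determine the exponential rates of the leading singular values of the product of these matrices. The model is stationary and ergodic, its transition densities and potentials are bounded above and below, and it may carry signed or complex weights. For fixed $M\geq2$, $b$ and $q$, and horizons $\log N\ll t\leq N^q$, the $b$-th rate converges to $\max\{\lambda_b,-\frac12\log M\}$, where $\lambda_b$ is the $b$-th Lyapunov exponent of the normalized model. No spectral gap or smoothness is assumed, and $M=\lceil\log N\rceil$ recovers every exponent. When an exponent exceeds both the threshold and the next exponent, the associated Oseledets space is also recovered, at a polynomial rate. As an application, we find the exact number of draws with which PaRIS forgets as fast as the filter, and estimate online the rate which governs the bias of fixed-lag variance estimators.
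\end{abstract}

\maketitle

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

Particle filters approximate the conditional laws of a hidden Markov chain by $N$ samples, which are weighted, resampled and moved whenever an observation arrives \cite{DM}. They stay accurate over long records because the exact filter forgets its past: the effect of an error made $n$ steps ago is exponentially small in $n$. The genealogy of the particles does not forget in this way. A family keeps the label of its ancestor until it dies out or takes over the population. This is why the estimators of the asymptotic variance built on the genealogy \cite{CL,LW} deteriorate with time.

Two remedies are available. One is to cut the genealogy at some lag \cite{OD,MO}, whose proper value depends on the unknown forgetting rate. The other, due to Janati El Idrissi, Le Corff and Petetin \cite{JLP}, is to replace the ancestors by backward weights. To lower the cost, the weights are in turn replaced by $M$ random draws per particle, as in the PaRIS smoother \cite{OW}. The theory in \cite{JLP} is for a fixed horizon, and the value $M=3$ is selected there by experiment.

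With $M$ draws, the part of the genealogy is played by a product $\bP_t\cdots\bP_1$ of $N\times N$ matrices with at most $M$ nonzero entries in each row. It is known that $M\geq2$ stabilizes the smoothing of additive functionals \cite{OW,DC}. We ask whether this product forgets at the rate of the model, and how many draws this takes. A law of large numbers does not answer the question. After a multiple of $\log N$ steps, the quantities of interest are far smaller than the Monte Carlo error. Moreover, their rates of decay are Lyapunov exponents, which can jump under arbitrarily small perturbations \cite{Bochi}.

Our first contribution answers this question for all the exponents at once. We assume that the model is stationary and ergodic, with transition densities and potentials bounded above and below. Let $\lambda_1\geq\lambda_2\geq\cdots$ be its normalized Lyapunov exponents. If $t/\log N\to\infty$ and $t$ is at most polynomial in $N$, we prove that for all fixed $M\geq2$ and $b\geq1$, the $b$-th singular value of the product satisfies
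\begin{equation}\label{eq:intro}
\frac1t\log\sv_b(\bP_t\cdots\bP_1)\longrightarrow\max\Big\{\lambda_b,\,-\frac12\log M\Big\}\qquad\text{in probability.}
\end{equation}
The exponents above $-\frac12\log M$ are thus reproduced, and all the others are replaced by this value. Nothing is assumed on the spectrum or on the regularity of the model. With $M=\lceil\log N\rceil$, any fixed number of exponents is obtained from one run, at an expected cost $\bigo(N\log N)$ per step. The main step is a non-asymptotic lower bound, which does not need stationarity. It shows that the noise of the backward draws, introduced only to save computation, prevents the exponents from collapsing.

We allow the model to carry signed or complex weights. This includes every stationary ergodic sequence of integral operators with uniformly bounded kernels on a probability space. For such models, $e^{\lambda_1}$ is the average sign per step, and \eqref{eq:intro} says that backward sampling follows the decay of the sign exactly when $Me^{2\lambda_1}\geq1$. Our second contribution goes from rates to estimates. Under the same assumptions, if $\lambda_k$ exceeds both $\lambda_{k+1}$ and $-\frac12\log M$, the algorithm recovers the leading $k$-dimensional Oseledets space with an error polynomially small in $N$. For $k=1$, and under two nondegeneracy conditions, this gives the consistency of a signed particle filter over polynomial horizons. The gap between the exponents need not be uniform in time.

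We finally return to ordinary filters. The sampled backward chain forgets as fast as the filter if and only if $M\geq e^{-2\lambda_2}$. The worst-case bias of the fixed-lag variance estimator decays with the lag at the rate $2\lambda_2$, and this rate can be read off the empirical variance of one label per particle.

Our results concern exponential rates and the associated spaces. They do not bound the error of the variance estimators of \cite{JLP}. The constants depend on the bounds on the densities, which typically deteriorate exponentially with the dimension of the state.

Section~\ref{sec:SMC} describes the model and the algorithm and discusses earlier work. The main results are in Section~\ref{sec:main} and their application to filtering is in Section~\ref{sec:appli}. The proofs are gathered in the appendix.

\section{Notations}

Let $(\Xset,\mathcal X,\nu)$ be a probability space with a countably generated $\sigma$-field. We write $\mu(h)$ for the integral of $h$ under $\mu$, $|h|_\infty$ for the supremum norm and $\one$ for the unit function. The norm of the complex space $\mathrm L^2(\nu)$ and the associated operator norm are written $\|\cdot\|$, and $\|X\|_p:=\pE[|X|^p]^{1/p}$. Integrals and operators act on vector-valued functions componentwise. For kernels $(K_t)$, set $K_{s:t}:=K_s\cdots K_t$, with $K_{s:t}:=\mathrm{Id}$ if $s>t$.

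For a vector or a matrix, $|A|$ is the Euclidean norm and $A^*$ the conjugate transpose. The order on Hermitian matrices is written $\preceq$. The singular values of a matrix or of a compact operator are $\sv_1\geq\sv_2\geq\cdots$, completed by zeros. Recall that $\sv_1\cdots\sv_k$ is the largest factor by which $k$-dimensional volumes are multiplied. Finally, $[N]:=\{1,\dots,N\}$.

\section{Sequential Monte Carlo}\label{sec:SMC}

\subsection{Definitions}

Consider a probability density $\dens_0$ and Markov transition densities $(m_t)_{t\geq1}$ with respect to $\nu$, potentials $(g_t)_{t\geq0}$ on $\Xset$, and measurable functions $u_t:\Xset^2\to\Cset$, which carry the signs. The following assumption is in force throughout.

\begin{hypA}\label{A:mix}
There exist $0<\sigma_-\leq\sigma_+<\infty$ such that $\dens_0$ and all the functions $m_t$ and $g_t$ take their values in $[\sigma_-,\sigma_+]$. For all $t\geq1$, $|u_t|\leq1$.
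\end{hypA}

Define the kernels
\[
\bQ_t(x,\rmd y):=g_{t-1}(x)m_t(x,y)\nu(\rmd y),\qquad \bL_t(x,\rmd y):=u_t(x,y)\bQ_t(x,\rmd y),
\]
the measures $\gamma_0:=\dens_0\nu$, $\gamma_t:=\gamma_0\bQ_{1:t}$, and the predictors $\eta_t:=\gamma_t/\gamma_t(\one)$. The normalized kernels are
\[
\nQ_{s+1:t}:=\frac{\gamma_s(\one)}{\gamma_t(\one)}\,\bQ_{s+1:t},\qquad \nL_{s+1:t}:=\frac{\gamma_s(\one)}{\gamma_t(\one)}\,\bL_{s+1:t}.
\]
For $s<t$ they have bounded densities, so they are compact operators on $\mathrm L^2(\nu)$. The number $\eta_0(f\,\nL_{1:t}h)$ is the expectation of $f(X_0)\prod_{s=1}^tu_s(X_{s-1},X_s)\,h(X_t)$ under the normalized Feynman--Kac measure on paths. Our limit theorems also use stationarity.

\begin{hypA}\label{A:erg}
There is an invertible ergodic measure-preserving map $\vartheta$ of a standard probability space such that $(g_{t-1},m_t,u_t)=(g,m,u)(\vartheta^t\omega;\cdot)$. The functions $g,m,u$ are jointly measurable and satisfy the bounds of \A{A:mix} for all $\omega$.
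\end{hypA}

We call $\omega$ the environment. Under \A{A:erg}, the \emph{Lyapunov exponents}
\[
\lambda_b:=\lim_{t\to\infty}\frac1t\log\sv_b(\nL_{1:t})\in[-\infty,0],\qquad b\geq1,
\]
exist almost surely and are deterministic. If $\lambda_k>\lambda_{k+1}$, then $\mathrm L^2(\nu)=E_t\oplus F_t$, where $E_t$ is the leading $k$-dimensional \emph{Oseledets space} and $F_t$ consists of the densities whose images under $\nL_{t+1:t+n}$ have exponential rate at most $\lambda_{k+1}$. Theorem~\ref{thm:MET} recalls the precise statement.

\begin{example}\label{ex:hmm}
In a hidden Markov model, $u_t=1$ and $g_t(x)$ is the likelihood of the observation $Y_t$. Assumption \A{A:erg} holds if the model is time homogeneous, satisfies \A{A:mix}, and is run on stationary ergodic observations. Then $\lambda_1=0$, and $\lambda_2<0$ is the forgetting rate of the filter; see \cite{AZ} and Proposition~\ref{prop:lag}.
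\end{example}

\begin{example}\label{ex:signed}
If $g_t=m_t=1$, then $\bL_t$ is an arbitrary integral operator with a complex kernel bounded by one.
\end{example}

\subsection{Particle filter and backward draws}

We run the bootstrap filter of the positive model $(m_t,g_t)$. The particles $\xi_0^{1:N}$ are i.i.d.\ with density $\dens_0$. Given the past, $\xi_t^{1:N}$ are i.i.d.\ with density proportional to $\sum_jg_{t-1}(\xi^j_{t-1})m_t(\xi^j_{t-1},\cdot)$. The normalizing constant is estimated by $\gamma_t^N(\one):=\prod_{s<t}N^{-1}\sum_ig_s(\xi_s^i)$, and the backward weights are
\[
\beta_t(i,j):=\frac{g_{t-1}(\xi^j_{t-1})m_t(\xi^j_{t-1},\xi^i_t)}{\sum_{j'=1}^Ng_{t-1}(\xi^{j'}_{t-1})m_t(\xi^{j'}_{t-1},\xi^i_t)}.
\]
Given all the particles, draw independent pairs $(J_t^{i,n},U_t^{i,n})$, for $t\geq1$, $i\in[N]$ and $n\in[M]$, as follows. The index $J=J_t^{i,n}$ has law $\beta_t(i,\cdot)$. With $u=u_t(\xi^J_{t-1},\xi^i_t)$, the phase $U_t^{i,n}$ equals $\pm e^{\rmi\arg u}$ with probabilities $(1\pm|u|)/2$, where $\arg0:=0$. It has modulus one and mean $u$, and it is equal to $u$ when $|u|=1$. Set
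\[
\bP_t(i,j):=\frac1M\sum_{n=1}^MU_t^{i,n}\one_{J_t^{i,n}=j},\qquad\bP_{t:1}:=\bP_t\cdots\bP_1 .
\]
When $u_t=1$, these are the matrices of the PaRIS algorithm. Each index can be drawn by rejection, with at most $\sigma_+/\sigma_-$ trials on average \cite{DGMO}. We denote by $\G_t$ the $\sigma$-field of the particles and draws up to time $t$.

The product $\bP_{t:1}$ is never formed in practice. One attaches a column $\tau_0^i\in\Cset^k$ to each particle and updates
\begin{equation}\label{eq:tau}
\tau_t^i:=\sum_{j=1}^N\bP_t(i,j)\tau_{t-1}^j,\qquad\Vol_t:=\det\Big(\frac1N\sum_{i=1}^N\tau_t^i(\tau_t^i)^*\Big)^{1/2}.
\end{equation}
For fixed $k$, the expected cost is $\bigo(NM)$ per step. As usual \cite{Ben}, underflow is avoided by orthonormalizing the $k$ coordinates and accumulating the logarithms of the determinants. We call $\tau_0^{1:N}$ a \emph{$k$-frame} if it is $\G_0$-measurable and
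\[
\frac1N\sum_{i=1}^N\tau_0^i(\tau_0^i)^*=I,\qquad\max_{i\in[N]}|\tau_0^i|\leq\log N .
\]
For large $N$, any $k$ of the $N$ Fourier vectors $j\mapsto e^{2\pi\rmi jn/N}$ form a $k$-frame.

\subsection{Disjoint trajectories and determinants}

The variance estimator of \cite{JLP} averages over pairs of disjoint backward trajectories, by means of the recursion
\[
\mathcal T_t=\beta_t\mathcal T_{t-1}\beta_t^\top-\mathrm{Diag}(\beta_t\mathcal T_{t-1}\beta_t^\top)
\]
started from a symmetric matrix. Our starting point is that the diagonal term vanishes when $\mathcal T_0$ is antisymmetric. The recursion then propagates $2\times2$ minors, so the unbiasedness proved in \cite{JLP} extends to determinants. The same holds for sampled weights and in any dimension.

\begin{proposition}\label{prop:det}
Let $f$ be a column and $h$ a row of $k\leq N$ bounded functions, and let $\tau_0^i=f(\xi_0^i)$. For all $M\geq1$ and $t\geq0$,
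\[
\pE\Big[\det\Big(\frac{\gamma_t^N(\one)}N\sum_{i=1}^N\tau_t^ih(\xi_t^i)\Big)\Big]=\prod_{j=1}^{k-1}\Big(1-\frac jN\Big)^{t+1}\det\gamma_0(f\,\bL_{1:t}h).
\]
\end{proposition}

The proof is in Section~\ref{proof:det}. Up to an explicit factor, determinants are thus correct on average, even when cancellations make them exponentially small. The identity holds for $M=1$ as well and says nothing about typical values, which are the subject of Section~\ref{sec:main}.

\subsection{Earlier work on the approximation of spectra}

For a fixed non-negative kernel, backward weights are used in \cite{WK} to approximate the principal eigenfunction, and \cite{Exc} estimates excited states with particle models. Subspace iteration with repeated random sparsification of a fixed matrix is studied in \cite{GWBW}, where a convergence theory is left open. For hidden Markov models with finitely many states, the gap $\lambda_1-\lambda_2$ is estimated from the exact recursion in \cite{YMQ}.

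The value $M^{-1/2}$ is a threshold of Kesten--Stigum type \cite{KS}. For a single sparse random matrix, a threshold of this type separates the informative eigenvalues from the others \cite{BCN}. For products of i.i.d.\ sparse matrices with complex entries, the top exponent was computed in the physics literature through polymers on trees \cite{CD}.

That noise can stabilize Lyapunov exponents was shown by Ledrappier and Young \cite{LY} for absolutely continuous perturbations of invertible matrices. Ochs \cite{Ochs} deduced the stability of the Oseledets spaces from that of the exponents. The closest result to ours is that of Froyland, Gonz\'alez-Tokman and Quas \cite{FGQ}. It treats operators on a Hilbert space whose entries decay exponentially, under independent additive Gaussian noise, and it raises the question of the errors made by numerical schemes. Here the perturbation is the error of an actual scheme. It depends on the past, it may be purely atomic, and it is not small, since each row of $\bP_t$ has at most $M$ nonzero entries.

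\section{Lyapunov exponents with backward sampling}\label{sec:main}

\subsection{A lower bound for arbitrary sequences of models}

Our first result holds for every sequence of models satisfying \A{A:mix} and for every frame.

\begin{thm}\label{thm:lower}
Assume \A{A:mix}. There is $\delta>0$, depending only on $\sigma_\pm$, with the following property. For all $k\geq1$ and $q\geq1$ there is $C$, depending only on $\sigma_\pm$, $k$ and $q$, such that for all $N\geq C$, $2\leq M\leq N^\delta$, $1\leq t\leq N^q$ and every $k$-frame, with probability at least $1-N^{-q}$,
\[
\sum_{b=1}^k\log\sv_b(\bP_{t:1})\geq\log\Vol_t\geq\sum_{b=1}^k\max\Big\{\log\sv_b(\nL_{1:t}),-\frac t2\log M\Big\}-C\Big(\log N+\frac{t\log M}{\log N}\Big).
\]
\end{thm}

The proof is given in Section~\ref{proof:lower}. We test the weighted particles against the leading singular functions of the exact product over the whole horizon, which gives a $k\times k$ matrix martingale. The logarithm of its determinant might lose a constant at every step, and this would change the exponents. We show that the increment of the martingale over a block of order $\log N/\log M$ steps is close to a single Gaussian matrix, which is nondegenerate because of the backward draws. A regularized determinant then loses only a constant per block.

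\subsection{The spectrum of the sampled product}

We now let $t$ and $M\geq2$ depend on $N$ in such a way that, for some $q\geq1$,
\begin{equation}\label{eq:regime}
\frac t{\log N}\to\infty,\qquad t\leq N^q,\qquad\frac{\log M}{\log N}\to0,\qquad M\to M_\infty\in\{2,3,\dots\}\cup\{\infty\}.
\end{equation}

\begin{thm}\label{thm:main}
Assume \A{A:mix}, \A{A:erg} and \eqref{eq:regime}. For almost every environment, every $k\geq1$ and every sequence of $k$-frames, as $N\to\infty$,
\[
\frac1t\log\sv_k(\bP_{t:1})\overset{\pP}{\longrightarrow}\max\Big\{\lambda_k,-\frac12\log M_\infty\Big\},\qquad
\frac1t\log\Vol_t\overset{\pP}{\longrightarrow}\sum_{b=1}^k\max\Big\{\lambda_b,-\frac12\log M_\infty\Big\}.
\]
The limits may be $-\infty$ when $M_\infty=\infty$.
\end{thm}

The proof is in Section~\ref{proof:main}. The choice $M=\lceil\log N\rceil$ uses no knowledge of the model. By Example~\ref{ex:signed}, it makes \eqref{eq:tau} a convergent scheme for the exponents of any stationary ergodic sequence of uniformly bounded kernels on $(\Xset,\nu)$.

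\begin{rem}
The theorem fails for $M=1$. Given the particles, the ancestor of $\xi^i_t$ has law $\beta_t(i,\cdot)$. Hence for $M=1$ and $u_t=1$, the matrix $\bP_{t:1}$ has the law of the matrix which sends each particle to its ancestor at time $0$. Its singular values are the square roots of the family sizes. Each of them is either zero or at least one, whatever the value of $\lambda_2$.
\end{rem}

\begin{rem}
Some upper limit on $t$ is also needed. For fixed $N$ and $M$, there is almost surely a step at which all the $NM$ draws select the same index. From then on, $\bP_{t:1}$ has rank at most one.
\end{rem}

\subsection{Oseledets spaces and signed filters}

When $\lambda_k>\lambda_{k+1}$, let $e_t$ be a column of $k$ functions forming a measurable orthonormal basis of $E_t$. In the next statement, probabilities are taken over both the environment and the algorithm.

\begin{thm}\label{thm:space}
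Assume \A{A:mix}, \A{A:erg} and \eqref{eq:regime}, with $M$ fixed. Let $k$ be such that
\[
\lambda_k>\max\Big\{\lambda_{k+1},-\frac12\log M\Big\}.
\]
Then there is $c>0$ such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item For every sequence of $k$-frames, there are random invertible $k\times k$ matrices $B_N$ such that, for every bounded $h$,
\[
\pP\bigg(\Big|B_N\frac1N\sum_{i=1}^N\tau_t^ih(\xi_t^i)-\nu(e_th)\Big|>N^{-c}|h|_\infty\bigg)\longrightarrow0 .
\]
\item Let $k=1$ and $\tau_0^i=1$. If $\dens_0\notin F_0$ and $\nu(e_0)\neq0$ almost surely, then for every bounded $h$,
\[
\frac{\sum_{i=1}^N\tau_t^ih(\xi_t^i)}{\sum_{i=1}^N\tau_t^i}-\frac{\gamma_0\bL_{1:t}(h)}{\gamma_0\bL_{1:t}(\one)}=\bigo_\pP(N^{-c}).
\]
\end{enumerate}
\end{thm}

The proof is in Section~\ref{proof:space}. As in \cite{Ochs,FGQ}, it rests on the fact that a frame close to $F_t$ loses volume. The matrix $B_N$ is only a change of basis, and it cancels in ratios such as the one in (ii). In (ii), the denominator $\gamma_0\bL_{1:t}(\one)$ may be exponentially smaller than $\gamma_t(\one)$, while $N$ may be an arbitrarily small power of $t$.

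\section{Application to filtering and variance estimation}\label{sec:appli}

In this section $u_t=1$, as in Example~\ref{ex:hmm}. Both results below are proved in Section~\ref{proof:appli}.

\subsection{The number of backward draws}

The $i$-th row of $\bP_{t:1}$ is the law at time $0$ of a trajectory which starts from $\xi^i_t$ and follows the stored draws at random. Its dependence on $i$ is measured by
\[
\Dob(\bP_{t:1}):=\frac12\max_{i,i'}\sum_{j=1}^N|\bP_{t:1}(i,j)-\bP_{t:1}(i',j)|.
\]
Give also the label $e^{2\pi\rmi j/N}$ to the particle $\xi_0^j$, update the labels by \eqref{eq:tau}, and let $S_t^2$ be their empirical variance at time $t$.

\begin{corollary}\label{cor:forget}
Assume \A{A:mix}, \A{A:erg}, \eqref{eq:regime} and $u_t=1$. For almost every environment, both $t^{-1}\log\Dob(\bP_{t:1})$ and $t^{-1}\log S_t$ converge in probability to $\max\{\lambda_2,-\frac12\log M_\infty\}$.
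\end{corollary}

The sampled chain therefore has the forgetting rate $\lambda_2$ if and only if $M\geq e^{-2\lambda_2}$. Two draws suffice when $e^{\lambda_2}\geq2^{-1/2}$, and three when $e^{\lambda_2}\geq3^{-1/2}$. It is the models which forget slowly that need the fewest draws.

\subsection{The lag of the truncated variance estimator}

The asymptotic variance of the particle estimate of $\eta_t(h)$ is $\sum_{s=0}^tv_{s,t}(h)$, where $v_{s,t}(h):=\eta_s\big(\nQ_{s+1:t}[h-\eta_t(h)]^2\big)$. As $N\to\infty$, the estimator with lag $n$ converges to the sum of the terms with $s\geq t-n$ \cite{OD}. Its worst-case asymptotic bias is thus
\[
\mathrm{Bias}_{t,n}:=\sup_h\sum_{s=0}^{t-n-1}v_{s,t}(h),
\]
where $h$ ranges over the bounded real functions with $\|h\|\leq1$.

\begin{proposition}\label{prop:lag}
Assume \A{A:mix}, \A{A:erg} and $u_t=1$. As $n\to\infty$, $n^{-1}\log\mathrm{Bias}_{t,n}$ converges to $2\lambda_2$ in probability, uniformly in $t>n$.
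\end{proposition}

If $\lambda_2>-\infty$, the lag $\log N/(4|\lambda_2|)$ therefore brings this bias to $N^{-1/2+o(1)}$. By Corollary~\ref{cor:forget}, $t^{-1}\log S_t$ estimates $\lambda_2$ consistently when $M=\lceil\log N\rceil$. For fixed $M$ its limit is at least $\lambda_2$, so it errs towards longer lags.

\begin{thebibliography}{99}

\bibitem{AZ} R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. \emph{SIAM J. Control Optim.} 35, 1997.

\bibitem{Ben} G. Benettin, L. Galgani, A. Giorgilli and J.-M. Strelcyn. Lyapunov characteristic exponents for smooth dynamical systems and for Hamiltonian systems; a method for computing all of them. \emph{Meccanica} 15, 1980.

\bibitem{BDD} J. B\'erard, P. Del Moral and A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.} 19, 2014.

\bibitem{Bochi} J. Bochi. Genericity of zero Lyapunov exponents. \emph{Ergodic Theory Dynam. Systems} 22, 2002.

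\bibitem{BCN} C. Bordenave, S. Coste and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. arXiv:2005.06062, 2020.

\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 2001.

\bibitem{CL} H. P. Chan and T. L. Lai. A general theory of particle filters in hidden Markov models and some applications. \emph{Ann. Statist.} 41, 2013.

\bibitem{CD} J. Cook and B. Derrida. Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights. \emph{J. Stat. Phys.} 61, 1990.

\bibitem{DC} H.-D. Dau and N. Chopin. On backward smoothing algorithms. \emph{Ann. Statist.} 51, 2023.

\bibitem{DM} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{DGMO} R. Douc, A. Garivier, E. Moulines and J. Olsson. Sequential Monte Carlo smoothing for general state space hidden Markov models. \emph{Ann. Appl. Probab.} 21, 2011.

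\bibitem{Exc} \emph{Estimating the excited states of positive integral operators with Feynman--Kac particle models}. Preprint, arXiv:2612.35950, 2026.

\bibitem{FGQ} G. Froyland, C. Gonz\'alez-Tokman and A. Quas. Hilbert space Lyapunov exponent stability. \emph{Trans. Amer. Math. Soc.} 372, 2019.

\bibitem{GQ} C. Gonz\'alez-Tokman and A. Quas. A semi-invertible operator Oseledets theorem. \emph{Ergodic Theory Dynam. Systems} 34, 2014.

\bibitem{GWBW} S. M. Greene, R. J. Webber, T. C. Berkelbach and J. Weare. Approximating matrix eigenvalues by subspace iteration with repeated random sparsification. arXiv:2103.12109, 2021.

\bibitem{JLP} Y. Janati El Idrissi, S. Le Corff and Y. Petetin. Variance estimation for sequential Monte Carlo algorithms: a backward sampling approach. \emph{Bernoulli} 30, 2024.

\bibitem{KS} H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37, 1966.

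\bibitem{LY} F. Ledrappier and L.-S. Young. Stability of Lyapunov exponents. \emph{Ergodic Theory Dynam. Systems} 11, 1991.

\bibitem{LW} A. Lee and N. Whiteley. Variance estimation in the particle filter. \emph{Biometrika} 105, 2018.

\bibitem{MO} A. Mastrototaro and J. Olsson. Adaptive online variance estimation in particle filters: the ALVar estimator. arXiv:2207.09590, 2022.

\bibitem{Ochs} G. Ochs. Stability of Oseledets spaces is equivalent to stability of Lyapunov exponents. \emph{Dynam. Stability Systems} 14, 1999.

\bibitem{OD} J. Olsson and R. Douc. Numerically stable online estimation of variance in particle filters. \emph{Bernoulli} 25, 2019.

\bibitem{OW} J. Olsson and J. Westerborn. Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. \emph{Bernoulli} 23, 2017.

\bibitem{Ruelle} D. Ruelle. Characteristic exponents and invariant manifolds in Hilbert space. \emph{Ann. of Math.} 115, 1982.

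\bibitem{WK} N. Whiteley and N. Kantas. Calculating principal eigen-functions of non-negative integral kernels: particle approximations and applications. \emph{Math. Oper. Res.} 42, 2017.

\bibitem{YMQ} F. X.-F. Ye, Y.-A. Ma and H. Qian. Estimate exponential memory decay in hidden Markov model and its applications. Preprint, 2017.

\end{thebibliography}

\appendix

\section{Proofs}

Section~\ref{sec:prelim} states four supporting results, from which the theorems are derived in the following sections. These four results are proved in Section~\ref{sec:support}, independently of the theorems. Appendix~\ref{sec:tech} contains the multiplicative ergodic theorem and a bound on Gaussian determinants.

\subsection{Preliminaries}\label{sec:prelim}

The letter $C$ denotes positive constants which depend only on $\sigma_\pm$, $k$ and $q$. We take $N$ large in terms of the same parameters. The environment is fixed unless stated otherwise.

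\subsubsection*{Normalization}
Dividing $g_t$ by a constant changes neither $\bP_t$ nor $\nL_{s+1:t}$. We divide it by $\eta_t(g_t)$. Under \A{A:erg}, we extend the model to all $t\in\mathbb Z$ and use instead the stationary predictor, obtained by starting the filter in the remote past (see \cite[Section 3.4]{BDD}). The kernels are then still stationary. In both cases, $\bQ_{s+1:t}\one$ has integral one under some probability measure. By \A{A:mix}, the ratio of any two of its values is at most $(\sigma_+/\sigma_-)^2$, and the density of $\bQ_{s+1:t}(x,\cdot)$ is at most $\sigma_+\bQ_{s+1:t}\one(x)$. Hence, for all $s<t$,
\begin{equation}\label{eq:basic}
C^{-1}\leq\bQ_{s+1:t}\one\leq C,\qquad|\bL_{s+1:t}h|_\infty\leq C\|h\|,\qquad\beta_t(i,j)\leq C/N .
\end{equation}
In particular $C^{-1}\leq\gamma_t(\one)\leq C$, and we may work with $\bL$ in place of $\nL$. Let $\bT_{s,t}$ be the transpose of $\bL_{s+1:t}$. It maps the density of a measure $\mu$ to that of $\mu\bL_{s+1:t}$, it has the same singular values as $\bL_{s+1:t}$, and $\|\bT_{s,t}\|\leq C$.

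\subsubsection*{The algorithm as a mean field system}
Set
\[
w_t^i:=\gamma_t^N(\one)\tau_t^i,\qquad\mu_t:=\frac1N\sum_{i=1}^N\delta_{(\xi_t^i,w_t^i)},\qquad G_t:=\mu_t(ww^*).
\]
Let $\mu(\rmd x,\rmd w)$ be a probability measure on $\Xset\times\Cset^k$ under which $w$ is bounded. Define
\[
\zeta:=\mu(g_{t-1}),\qquad\dens(y):=\zeta^{-1}\mu\big(g_{t-1}m_t(\cdot,y)\big),\qquad a(y):=\mu\big(w\,g_{t-1}m_t(\cdot,y)u_t(\cdot,y)\big).
\]
Both $\zeta$ and $\dens$ are bounded above and below by constants depending on $\sigma_\pm$. Draw $Y$ with density $\dens$. Given $Y$, draw $M$ independent points $(x_n,w_n)$ from the law proportional to $g_{t-1}(x)m_t(x,Y)\mu(\rmd x,\rmd w)$, and phases $U_n$ with means $u_t(x_n,Y)$ as in the algorithm. Let $\Phi_t(\mu)$ be the law of $(Y,\zeta M^{-1}\sum_nU_nw_n)$. Given $\G_{t-1}$, the pairs $(\xi^i_t,w^i_t)$ are i.i.d.\ with law $\Phi_t(\mu_{t-1})$.

Conditioning on $Y$ gives, for bounded $\phi:\Xset\to\Cset$,
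\begin{align}
\Phi_t(\mu)(\phi)&=\zeta^{-1}\mu(\bQ_t\phi),\label{eq:m0}\\
\Phi_t(\mu)(w\phi)&=\mu(w\,\bL_t\phi)=\nu(a\phi),\label{eq:m1}\\
\Phi_t(\mu)(ww^*\phi)&=\frac\zeta M\,\mu(ww^*\,\bQ_t\phi)+\Big(1-\frac1M\Big)\nu(aa^*\phi/\dens).\label{eq:m2}
\end{align}
The last formula also holds with transposes instead of conjugate transposes, if the density of $\bQ_t$ is multiplied by $e^{2\rmi\arg u_t}$. We write $a_t$ for the function $a$ associated with $\mu=\mu_{t-1}$.

Given a time $s$, the \emph{noiseless flow from $s$} is defined by $\bar\mu_s:=\mu_s$ and $\bar\mu_r:=\Phi_r(\bar\mu_{r-1})$ for $r>s$. Let $\bar G_r:=\bar\mu_r(ww^*)$, and let $\bar a_r$ and $\bar\dens_r$ be associated with $\bar\mu_{r-1}$. Note that $\bar a_{s+1}=a_{s+1}$.

\begin{lemma}\label{lem:gram}
Let $r\geq s$, $n\geq0$, and let $\alpha\in\Cset^k$ be a row. Then $\|\alpha\bar a_{r+1}\|^2\leq C\alpha\bar G_r\alpha^*$ and
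\[
C^{-1}M^{-n}\,\alpha\bar G_r\alpha^*\leq\alpha\bar G_{r+n}\alpha^*\leq C\Big(M^{-n}\,\alpha\bar G_r\alpha^*+\sum_{j=1}^nM^{j-n}\|\bT_{r+1,r+j}(\alpha\bar a_{r+1})\|^2\Big).
\]
In particular, $\bar G_{r+n}\preceq C\bar G_r$ when $M\geq2$.
\end{lemma}

\subsubsection*{Blocks}
From now on, except in Section~\ref{proof:det}, we start from a $k$-frame and $2\leq M\leq N^\delta$. Set
\[
\ell:=\Big\lceil\frac{\delta\log N}{\log M}\Big\rceil,\qquad\kappa:=M^\ell,\qquad\text{so that}\quad N^\delta\leq\kappa\leq N^{2\delta}\quad\text{and}\quad2^\ell\leq\kappa .
\]
We write $\kappa^{\bigo(1)}$ for a power of $\kappa$ whose exponent depends only on $\sigma_\pm$. Finitely many such exponents occur below. We fix $\delta$ so that all these powers, including $\kappa^3$, are at most $N^{1/8}$. Note that $C\leq\kappa$ for large $N$.

A time $s$ is \emph{regular} if $G_s$ is invertible and $\max_i|G_s^{-1/2}w_s^i|\leq\kappa^2$. Both the algorithm and the noiseless flow commute with linear maps of $w$. When we condition on $\G_s$ at a regular time, we may therefore assume that $G_s=I$.

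\begin{lemma}\label{lem:flow}
Condition on $\G_s$, and assume that $s$ is regular and $G_s=I$. Let $\pi$ be a monomial of degree at most two in the coordinates of $w$ and their conjugates. For all $s\leq r\leq s+\ell$, $p\geq2$ and $|\phi|_\infty\leq1$,
\[
\|\mu_r(\pi\phi)-\bar\mu_r(\pi\phi)\|_p\leq\sqrt p\,\kappa^{\bigo(1)}N^{-1/2}.
\]
\end{lemma}

Let $\mathcal A_s\in\G_{s+\ell}$ be the event that $s$ is regular and that, for all $s\leq r\leq s+\ell$,
\begin{equation}\label{eq:good}
\frac12\leq\frac{\gamma_r^N(\one)}{\gamma_s^N(\one)\,\mu_s(\bQ_{s+1:r}\one)}\leq2,\qquad\frac12\bar G_r\preceq G_r\preceq2\bar G_r,
\end{equation}
where the flow starts from $s$. Let $\mathcal E_N:=\bigcap_{0\leq s\leq N^q}\mathcal A_s$. By \eqref{eq:basic} and Lemma~\ref{lem:gram}, on $\mathcal E_N$ we have, for $s,t\leq N^q$ and $0\leq j\leq\ell$,
\begin{equation}\label{eq:crude}
C^{-1}M^{-j}G_s\preceq G_{s+j}\preceq CG_s,\qquad\Big|\log\Vol_t-\frac12\log\det G_t\Big|\leq C\Big(1+\frac t\ell\Big).
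\end{equation}

\begin{proposition}\label{prop:good}
For large $N$, $\pP(\mathcal E_N)\geq1-N^{-q}$.
\end{proposition}

\begin{proposition}\label{prop:nocollapse}
Let $s_0\geq0$, $n\geq1$ and $t'=s_0+n\ell\leq N^q$. With probability at least $1-N^{-q}$,
\[
\frac12\log\frac{\det G_{t'}}{\det G_{s_0}}\geq\sum_{b=1}^k\log\sv_b(\bT_{s_0+1,t'+1})-C(n+\log N).
\]
\end{proposition}

As $q$ is arbitrary, we may intersect polynomially many of these events and keep a probability at least $1-N^{-q}$, at the price of larger constants.

\subsection{Proof of Proposition~\ref{prop:det}}\label{proof:det}

Write $h=(h_1,\dots,h_k)$. By multilinearity in the columns,
\[
\det\mu_t(wh)=N^{-k}\sum_{i_1,\dots,i_k\in[N]}\det\big(w_t^{i_1}h_1(\xi_t^{i_1}),\dots,w_t^{i_k}h_k(\xi_t^{i_k})\big).
\]
A term with a repeated index has two proportional columns and vanishes. In the other terms, the columns are independent given $\G_{t-1}$. By \eqref{eq:m1},
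\[
\pE[\det\mu_t(wh)\mid\G_{t-1}]=\prod_{j=1}^{k-1}(1-j/N)\,\det\mu_{t-1}(w\,\bL_th).
\]
The same computation applies to the i.i.d.\ particles at time $0$, and the result follows by induction. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}

The first inequality holds because $\Vol_0=1$ and $\bP_{t:1}$ multiplies $k$-dimensional volumes by at most $\sv_1(\bP_{t:1})\cdots\sv_k(\bP_{t:1})$.

Let $t'=n\ell$ be the largest multiple of $\ell$ such that $t'<t$. Let $k'$ be the number of indices $b\leq k$ with $\sv_b(\nL_{1:t})>M^{-t/2}$, and let $G'_r$ be the upper left $k'\times k'$ block of $G_r$. On $\mathcal E_N$, \eqref{eq:crude} gives $G_t\succeq C^{-n-1}M^{-t}I$. The Schur complement of $G_t'$ in $G_t$ satisfies the same bound, so
\[
\frac12\log\det G_t\geq\frac12\log\det G'_t-(k-k')\frac t2\log M-C(n+1).
\]
Also by \eqref{eq:crude}, $\log\det G'_t\geq\log\det G'_{t'}-C\log N$. We claim that, with the required probability,
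\[
\frac12\log\det G'_{t'}\geq\sum_{b=1}^{k'}\log\sv_b(\nL_{1:t})-C(n+\log N).
\]
If $n=0$ or $k'=0$, this follows from $G_0=I$ and $\|\nL_{1:t}\|\leq C$. Otherwise, apply Proposition~\ref{prop:nocollapse} with $s_0=0$ to the first $k'$ coordinates of $\tau_0$, which form a $k'$-frame. Since $\bT_{0,t}=\bT_{t'+1,t}\bT_{1,t'+1}\bT_{0,1}$, we have $\sv_b(\nL_{1:t})\leq C\sv_b(\bT_{1,t'+1})$, and the claim follows. We conclude with the second bound of \eqref{eq:crude} and $n\leq t/\ell\leq t\log M/(\delta\log N)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

Write $\Lambda_k(M):=\sum_{b\leq k}\max\{\lambda_b,-\frac12\log M\}$. Under \eqref{eq:regime}, $\ell\to\infty$ and $\ell=o(t)$. Theorem~\ref{thm:lower} gives the lower bound $\Lambda_k(M_\infty)$ for the limits of $t^{-1}\log\Vol_t$ and $t^{-1}\sum_{b\leq k}\log\sv_b(\bP_{t:1})$. We prove the matching upper bound.

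Fix integers $2\leq M_0\leq M_\infty$ and $n\geq1$. For large $N$, $M\geq M_0$ and $\ell\geq n$. With the spaces $F_r^b$ of Theorem~\ref{thm:MET}, set
\[
\rho_{b,n}(r):=M_0^{-n}+\sum_{j=1}^nM_0^{j-n}\big\|\bT_{r+1,r+j}|_{F^b_{r+1}}\big\|^2,\qquad D_n(r):=\frac12\sum_{b=1}^k\log\rho_{b,n}(r).
\]
The sequence $(D_n(r))_r$ is stationary and ergodic, and $-kn\log M_0\leq D_n(r)\leq C$. By Theorem~\ref{thm:MET}(ii), $\limsup_nD_n(0)/n\leq\Lambda_k(M_0)$ almost surely. Let $\overline D_n$ be the mean of $D_n(0)$ over the environment. Fatou's lemma gives
\begin{equation}\label{eq:Dn}
\limsup_{n\to\infty}\overline D_n/n\leq\Lambda_k(M_0).
\end{equation}

Consider the noiseless flow from a regular time $s$ and set $d_r:=\frac12\log\det\bar G_r$. The rows $\alpha$ with $\alpha\bar a_{r+1}\in F^b_{r+1}$ form a subspace of codimension at most $b-1$. On this subspace, Lemma~\ref{lem:gram} gives $\alpha\bar G_{r+n}\alpha^*\leq C\rho_{b,n}(r)\,\alpha\bar G_r\alpha^*$. By the Courant--Fischer formula, the $b$-th largest eigenvalue of $\bar G_r^{-1/2}\bar G_{r+n}\bar G_r^{-1/2}$ is at most $C\rho_{b,n}(r)$. Hence
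\[
d_{r+n}-d_r\leq D_n(r)+C.
\]
Sum this inequality over $s\leq r\leq s+\ell-n$. The left side becomes the sum of the last $n$ values of $d_r$ in $[s,s+\ell]$ minus the sum of the first $n$. By Lemma~\ref{lem:gram}, $d_{s+\ell}-C\leq d_r\leq d_s+C$ on this interval. Therefore
\[
d_{s+\ell}-d_s\leq\frac1n\sum_{r=s}^{s+\ell-1}\big(D_n(r)+C\big)+C',
\]
where $C'$ may also depend on $n$ and $M_0$. We add these bounds over consecutive blocks, using \eqref{eq:good}, and we use \eqref{eq:crude} for the last incomplete block. On $\mathcal E_N$, with a new constant $C'$,
\begin{equation}\label{eq:upper}
\frac1t\log\Vol_t\leq\frac1{nt}\sum_{r=0}^{\ell\lfloor t/\ell\rfloor-1}\big(D_n(r)+C\big)+C'\Big(\frac1t+\frac1\ell\Big).
\end{equation}
The right side does not depend on the frame. By Birkhoff's theorem, it converges to $(\overline D_n+C)/n$ for almost every environment.

The product $\prod_{b\leq k}\sv_b(\bP_{t:1})$ is the operator norm of the $k$-th exterior power of $\bP_{t:1}$. Its square is at most the squared Hilbert--Schmidt norm, which is the sum of $\Vol_t^2$ over the $\binom Nk$ frames made of Fourier vectors. By Proposition~\ref{prop:good}, \eqref{eq:upper} holds for all these frames at once with probability tending to one. As $\log N=o(t)$, for every $\varepsilon>0$ we then have, with probability tending to one,
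\[
\frac1t\log\Vol_t\leq\frac1t\sum_{b=1}^k\log\sv_b(\bP_{t:1})\leq\frac{\overline D_n+C}n+\varepsilon .
\]
Let $n\to\infty$, use \eqref{eq:Dn}, and let $M_0$ increase to $M_\infty$. Both quantities on the left converge in probability to $\Lambda_k(M_\infty)$. If $\Lambda_{k-1}(M_\infty)$ is finite, the limit for $\sv_k$ follows by subtraction. Otherwise some earlier singular value has rate $-\infty$, and so does $\sv_k$. \qed

\subsection{Proof of Theorem~\ref{thm:space}}\label{proof:space}

The environment is now random. Set
\[
\lambda_*:=\max\{\lambda_{k+1},-\tfrac12\log M\},\qquad\Delta:=\lambda_k-\lambda_*>0,\qquad\Lambda:=\lambda_1+\dots+\lambda_k .
\]
Since $M$ is fixed, $\ell$ is of order $\log N$. Note that $N^{-1/4}\leq\kappa^{-1/2}\leq e^{\lambda_*\ell}$. Let $\Pi_r$ be the projection on $E_r$ along $F_r$, so that $\Pi_{r'}\bT_{r,r'}=\bT_{r,r'}\Pi_r$. Fix a small $\varepsilon>0$. By Theorem~\ref{thm:MET}, there is a stationary sequence of finite random variables $R_r$ such that, for all $j\geq0$ and $b\leq k$,
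\begin{equation}\label{eq:R}
\begin{aligned}
\|\Pi_r\|&\leq R_r,&\|\bT_{r,r+j}(\mathrm{Id}-\Pi_r)\|&\leq R_re^{j(\lambda_*+\varepsilon)},\\
\sv_b(\bT_{r,r+j})&\leq R_re^{j(\lambda_b+\varepsilon)},\qquad&\|(\bT_{r-j,r}|_{E_{r-j}})^{-1}\|&\leq R_re^{-j(\lambda_k-\varepsilon)}.
\end{aligned}
\end{equation}
Fix a large integer $n$ and set $s_i:=t-(n-i)\ell$ for $0\leq i\leq n$. With probability tending to one, $\mathcal E_N$ occurs together with the following three events.
\begin{enumerate}[label=(\alph*)]
\item For all $i$, $R_{s_i}\leq e^{\varepsilon\ell}$ and $R_{s_i+1}\leq e^{\varepsilon\ell}$. This follows from stationarity.
\item $\frac12\log(\det G_t/\det G_{s_0})\geq n\ell(\Lambda-\varepsilon)-C(n+\log N)$. This follows from Proposition~\ref{prop:nocollapse}, Theorem~\ref{thm:MET}(i) and stationarity.
\item For $s=s_0,\dots,s_{n-1}$ and the flow from $s$, $\|G_s^{-1/2}(a_{s+\ell+1}-\bar a_{s+\ell+1})\|\leq N^{-1/4}$. This follows from Lemma~\ref{lem:flow}, applied at each point $y$, and from Fubini's theorem.
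\end{enumerate}
We work on this event. We write $X\lesssim Y$ if $X\leq e^{c_k\varepsilon\ell}Y$ for large $N$, where $c_k$ depends only on $k$. The position of the frame relative to the slow space is measured by
\[
\varsigma(s):=\min\big\{\|\Pi_{s+1}(\alpha a_{s+1})\|:\alpha G_s\alpha^*=1\big\}.
\]

\subsubsection*{One block}
Let $s=s_i$ with $i<n$, and assume without loss of generality that $G_s=I$. For a unit row $\alpha$, set $x:=\alpha a_{s+1}$ and $Y(\alpha):=\|\bT_{s+1,s+\ell+1}\Pi_{s+1}x\|$. We have $\|x\|\leq C$. By \eqref{eq:R} and (a), for $1\leq j\leq\ell$,
\[
\|\bT_{s+1,s+j}\Pi_{s+1}x\|\lesssim e^{-(\ell-j)\lambda_k}Y(\alpha),\qquad\|\bT_{s+1,s+j}(\mathrm{Id}-\Pi_{s+1})x\|\lesssim e^{j\lambda_*}.
\]
Since $M^{-1}\leq e^{2\lambda_*}\leq e^{2\lambda_k}$, Lemma~\ref{lem:gram} and \eqref{eq:good} give the first bound below, and \eqref{eq:R} gives the second:
\begin{equation}\label{eq:block}
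\alpha G_{s+\ell}\alpha^*\lesssim Y(\alpha)^2+e^{2\lambda_*\ell},\qquad e^{\lambda_k\ell}\varsigma(s)\lesssim Y(\alpha).
\end{equation}
Let $y_1,\dots,y_k$ be the singular values of $\alpha\mapsto\bT_{s+1,s+\ell+1}\Pi_{s+1}(\alpha a_{s+1})$. By \eqref{eq:R}, $y_b\lesssim e^{\lambda_b\ell}$ and $y_1\cdots y_k\lesssim e^{\Lambda\ell}\varsigma(s)$. Expanding the product, we get
\begin{equation}\label{eq:loss}
\frac{\det G_{s+\ell}}{\det G_s}\lesssim\prod_{b=1}^k\big(y_b^2+e^{2\lambda_*\ell}\big)\lesssim e^{2\Lambda\ell}\big(\varsigma(s)^2+e^{-2\Delta\ell}\big).
\end{equation}

\subsubsection*{The frame leaves the slow space}
Suppose that $\varsigma(s_i)<e^{-\Delta\ell/2}$ for all $i<n$. For $\varepsilon$ small enough, \eqref{eq:loss} and (b) then imply $n\ell\Delta/4\leq C(n+\log N)$. As $\ell\geq\delta\log N/\log M$, this is false for large $N$ if $n$ was chosen large enough. Hence $\varsigma(s_i)\geq e^{-\Delta\ell/2}$ for some $i<n$.

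\subsubsection*{It does not return}
Suppose that $\varsigma(s)\geq e^{-\Delta\ell/2}$ at the start of a block. By \eqref{eq:block}, $e^{(\lambda_*+\Delta/2)\ell}\lesssim Y(\alpha)$, and so $\alpha G_{s+\ell}\alpha^*\lesssim Y(\alpha)^2$. Moreover $\|\Pi_{s+\ell+1}(\alpha\bar a_{s+\ell+1})\|=Y(\alpha)$. By (a) and (c),
\[
\|\Pi_{s+\ell+1}(\alpha a_{s+\ell+1})\|\geq Y(\alpha)-e^{\varepsilon\ell}N^{-1/4}\geq Y(\alpha)/2 .
\]
Thus $1\lesssim\varsigma(s+\ell)$, and in particular $\varsigma(s+\ell)\geq e^{-\Delta\ell/2}$. By induction, $\varsigma(t-\ell)\geq e^{-\Delta\ell/2}$.

\subsubsection*{Conclusion}
Let $s=t-\ell$ and $G_s=I$. The components of $\bT_{s+1,t}\Pi_{s+1}a_{s+1}$ lie in $E_t$, so this column equals $B'e_t$ for some matrix $B'$. By \eqref{eq:R},
\[
|B'^{-1}|\lesssim e^{-(\lambda_*+\Delta/2)\ell},\qquad\|\bar a_t-B'e_t\|\lesssim e^{\lambda_*\ell}.
\]
By Lemma~\ref{lem:flow}, $|\mu_t(wh)-\nu(\bar a_th)|\leq N^{-1/4}|h|_\infty$ with probability tending to one. For small $\varepsilon$, it follows that
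\[
|B'^{-1}\mu_t(wh)-\nu(e_th)|\leq e^{-\Delta\ell/4}|h|_\infty .
\]
Undoing the normalization, this proves (i) with $c=\delta\Delta/(4\log M)$ and $B_N=\gamma_t^N(\one)B'^{-1}G_s^{-1/2}$. We set $B_N=I$ when $\mathcal E_N$ or one of (a)--(c) fails.

For (ii), the law of $|\nu(e_t)|$ does not depend on $t$ and has no atom at zero. By (i), the particle ratio is therefore $\nu(e_th)/\nu(e_t)+\bigo_\pP(N^{-c})$. Since $\Pi_0\dens_0\neq0$ and $\lambda_1>\lambda_2$, a scalar multiple of $\bT_{0,t}\dens_0$ is almost surely exponentially close to $e_t$. As $t/\log N\to\infty$, the exact ratio has the same expansion. \qed

\subsection{Proofs of Corollary~\ref{cor:forget} and Proposition~\ref{prop:lag}}\label{proof:appli}

\begin{proof}[Proof of Corollary~\ref{cor:forget}]
By \eqref{eq:basic}, $\lambda_1=0$. The matrix $P:=\bP_{t:1}$ is stochastic, so $\sv_1(P)\leq\sqrt N$. Subtracting its first row from every row is a perturbation of rank one, whence $\sv_2(P)\leq2\sqrt N\Dob(P)$. Conversely, let $|v|_\infty\leq1$. The difference $(Pv)_i-(Pv)_{i'}$ is a minor of the $N\times2$ matrix $(Pv,P\one)$, so its modulus is at most $N\sv_1(P)\sv_2(P)$. Hence $\Dob(P)\leq N^{3/2}\sv_2(P)$. Finally, $S_t=\Vol_t$ for the frame $\tau_0^j=(1,e^{2\pi\rmi j/N})^\top$, whose first coordinate remains equal to one. Both limits now follow from Theorem~\ref{thm:main}.
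\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lag}]
Let $s<t$ and $Q:=\nQ_{s+1:t}$. For $\|h\|\leq1$, set $x:=Q[h-\eta_t(h)]$. The density of $\eta_s$ lies in $[\sigma_-,\sigma_+]$, so $v_{s,t}(h)$ is comparable to $\|x\|^2$. The map $h\mapsto x$ is a perturbation of $Q$ of rank one, so its norm is at least $\sv_2(Q)$. Conversely, $\eta_s(x)=0$ and $\eta_s(Q\one)=1$, so $Q\one$ is at distance at least $1/\sigma_+$ from the line spanned by $x$. The area spanned by $Qh$ and $Q\one$ is thus at least $\|x\|/\sigma_+$, and it is at most $\sv_1(Q)\sv_2(Q)$. We have shown that
\[
C^{-1}\sv_2(\bQ_{s+1:t})^2\leq\sup_hv_{s,t}(h)\leq C\sv_2(\bQ_{s+1:t})^2 .
\]
Under \A{A:mix}, the middle term decays geometrically in $t-s$ \cite[Chapter 4]{DM}, so $\lambda_2<0$. Moreover,
\[
C^{-1}\sv_2(\bQ_{t-n:t})^2\leq\mathrm{Bias}_{t,n}\leq C\sum_{j\geq n}\sv_2(\bQ_{t-j:t})^2,
\]
and the laws of these two bounds do not depend on $t$. Kingman's theorem for $\log(\sv_1\sv_2)$ and the map $\vartheta^{-1}$ gives $j^{-1}\log\sv_2(\bQ_{-j:0})\to\lambda_2$ almost surely. Both bounds therefore have exponential rate $2\lambda_2$.
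\end{proof}

\subsection{Supporting results}\label{sec:support}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
The first bound is the Cauchy--Schwarz inequality in the definition of $\bar a_{r+1}$. For $r\leq i\leq r+n$, let $\phi_i:=\bQ_{i+1:r+n}\one$ and $z_i:=\prod_{i\leq i'<r+n}\bar\mu_{i'}(g_{i'})$. By \eqref{eq:m0}, $z_i=\bar\mu_i(\phi_i)$. By \eqref{eq:basic}, $\phi_i$ and $z_i$ lie in $[C^{-1},C]$. Iterating \eqref{eq:m2} yields
\[
\bar G_{r+n}=M^{-n}z_r\,\bar\mu_r(ww^*\phi_r)+\Big(1-\frac1M\Big)\sum_{j=1}^nM^{j-n}z_{r+j}\,\nu\big(\bar a_{r+j}\bar a_{r+j}^*\phi_{r+j}/\bar\dens_{r+j}\big).
\]
All the terms are non-negative matrices, and $\bar a_{r+j}=\bT_{r+1,r+j}\bar a_{r+1}$ by \eqref{eq:m1}. This proves the two-sided bound. The last claim follows from $\|\bT_{r+1,r+j}\|\leq C$ and $\sum_jM^{j-n}\leq2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
In this proof, $C\geq1$ depends only on $\sigma_\pm$. One step multiplies the bound on $|w|$ by at most $\zeta\leq C$. All the measures involved are thus carried by $\{|w|\leq C^\ell\kappa^2\}$, and $C^\ell\kappa^2\leq\kappa^{\bigo(1)}$. After rescaling $w$, we may assume that $|w|\leq1$.

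Let $\epsilon_r$ be the supremum of $\|(\mu_r-\bar\mu_r)(\pi\phi)\|_p$ over $\pi$ and $\phi$. By conditional independence and the Marcinkiewicz--Zygmund inequality,
\[
\|(\mu_r-\Phi_r(\mu_{r-1}))(\pi\phi)\|_p\leq C\sqrt{p/N}.
\]
By \eqref{eq:m0}--\eqref{eq:m2} and the transposed version of \eqref{eq:m2}, $\Phi_r(\mu)(\pi\phi)$ is a $\nu$-average of $C$-Lipschitz functions of boundedly many integrals $\mu(\pi'\phi')$, with $\deg\pi'\leq2$ and $|\phi'|_\infty\leq C$. Here we use that the denominators $\zeta$ and $\dens$ are bounded below. Minkowski's inequality then gives $\epsilon_r\leq C\sqrt{p/N}+C\epsilon_{r-1}$. Since $\epsilon_s=0$, we get $\epsilon_r\leq(2C)^\ell\sqrt{p/N}\leq\kappa^{\bigo(1)}\sqrt{p/N}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
Condition on $\G_s$, with $s$ regular and $G_s=I$. We show that, outside an event of probability $N^{-2q-1}$, \eqref{eq:good} holds and $s+\ell$ is regular.

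By Lemma~\ref{lem:flow} and Markov's inequality with $p$ large, outside an event of probability $\frac12N^{-2q-1}$,
\[
|\mu_r(g_r)-\bar\mu_r(g_r)|\leq N^{-1/4},\qquad|G_r-\bar G_r|\leq N^{-1/4},\qquad s\leq r\leq s+\ell .
\]
We have $\gamma^N_r(\one)/\gamma^N_s(\one)=\prod_{s\leq i<r}\mu_i(g_i)$ and $\mu_s(\bQ_{s+1:r}\one)=\prod_{s\leq i<r}\bar\mu_i(g_i)$. These products have $\bigo(\log N)$ factors, all bounded below. Also, $\bar G_r\succeq(C\kappa)^{-1}I$ by Lemma~\ref{lem:gram}. Hence \eqref{eq:good} holds for large $N$.

Now condition also on all the particles, and fix $i\in[N]$. Starting from $i$ at time $s+\ell$ and choosing one of the $M$ draws at each step gives $\kappa$ paths down to time $s$. Under \eqref{eq:good}, $|w^i_{s+\ell}|$ is at most $C$ times the average of $|w_s^j|$ over the endpoints $j$ of these paths. Call $j$ \emph{heavy} if $|w_s^j|>\kappa$. As $G_s=I$, there are at most $kN\kappa^{-2}$ heavy indices.

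Reveal one at a time, and level by level, the draws of the distinct indices reached from $i$. There are at most $2\kappa$ of them. Call a draw \emph{bad} if it lands on an index already reached at the same level, or on a heavy index at level $s$. By \eqref{eq:basic}, given the previous draws, each draw is bad with probability at most $C(\kappa/N+k\kappa^{-2})\leq C\kappa^{-2}$. The probability of $n$ or more bad draws is thus at most $(2C/\kappa)^n$. Since $\kappa\geq N^\delta$, we can fix $n$, depending on $q$ and $\delta$, so that this is at most $\frac12N^{-2q-2}$. A union bound then covers all $i$.

Suppose that there are fewer than $n$ bad draws. A level with $n'$ bad draws multiplies the largest number of paths from $i$ to a single index by at most $1+n'\leq2^{n'}$. Each draw of the last level is therefore used by at most $2^n$ paths, and at most $n2^n$ paths end at a heavy index. As $s$ is regular,
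\[
|w^i_{s+\ell}|\leq C\Big(\kappa+\frac{n2^n}\kappa\,\kappa^2\Big)\leq C\kappa,\qquad|G_{s+\ell}^{-1/2}w^i_{s+\ell}|\leq C\kappa^{3/2}\leq\kappa^2 .
\]
So $s+\ell$ is regular, as announced.

Time $0$ is regular by the definition of a frame. On $\mathcal A_0$, every $r<\ell$ is regular as well, because $|w_r^i|\leq C\log N$ and $G_r\succeq(C\kappa)^{-1}I$. The result follows by induction and a union bound over $s\leq N^q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nocollapse}]
We may assume that $\sv_k(\bT_{s_0+1,t'+1})>0$. Let $\psi_{t'+1}$ be a row of $k$ orthonormal leading right singular functions of $\bL_{s_0+2:t'+1}$. Define
\[
\psi_r:=\bL_{r+1:t'+1}\psi_{t'+1},\qquad K_r:=\nu(\psi_r^*\psi_r).
\]
The matrices $K_{s_0+1},\dots,K_{t'+1}$ are invertible, $K_{t'+1}=I$, and $\det K_{s_0+1}=\prod_{b\leq k}\sv_b(\bT_{s_0+1,t'+1})^2$. For $s_0\leq r\leq t'$, set
\[
W_r:=\sqrt{NM}\,\mu_r(w\psi_r),\qquad V_r^2:=\det K_{r+1}\,\det\big(G_r+W_rK_{r+1}^{-1}W_r^*\big).
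\]
By \eqref{eq:m1}, $(W_r)$ is a martingale. When $G_r$ is invertible, Sylvester's identity gives $V_r^2=\det G_r\det(K_{r+1}+W_r^*G_r^{-1}W_r)$. By the Cauchy--Schwarz inequality, $|G_r^{-1/2}W_r|\leq\sqrt{kNM}\,|\psi_r|_\infty$, and $|\psi_{t'}|_\infty\leq C$ by \eqref{eq:basic}. Hence, on $\mathcal E_N$,
\begin{equation}\label{eq:ends}
V_{s_0}^2\geq\det G_{s_0}\det K_{s_0+1},\qquad V_{t'}^2\leq N^C\det G_{t'}.
\end{equation}
Let $\theta:=1/(8k)$. We claim that for each $s\in\{s_0,s_0+\ell,\dots,t'-\ell\}$,
\begin{equation}\label{eq:key}
\pE\big[\one_{\mathcal A_s}(V_s/V_{s+\ell})^\theta\,\big|\,\G_s\big]\leq C .
\end{equation}
Given the claim, $\pE[\one_{\mathcal E_N}(V_{s_0}/V_{t'})^\theta]\leq C^n$. Markov's inequality, Proposition~\ref{prop:good} and \eqref{eq:ends} then finish the proof.

To prove \eqref{eq:key}, condition on $\G_s$ and let $s$ be regular. The ratio $V_s/V_{s+\ell}$ is unchanged if $w$ is multiplied on the left, or $\psi$ on the right, by an invertible matrix. We may thus assume that $G_s=I$ and $K_{s+\ell+1}=I$. By \eqref{eq:basic}, $|\psi_r|_\infty\leq C$ for $s\leq r\leq s+\ell$. With $K:=K_{s+1}$, we have $V_s^2=\det(K+W_s^*W_s)$. On $\mathcal A_s$, $G_{s+\ell}\succeq\kappa^{-2}I$, so that
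\[
\log V_{s+\ell}\geq\Psi(W_{s+\ell}),\qquad\text{where}\quad\Psi(X):=\frac12\log\det(\kappa^{-2}I+XX^*)\geq\log|\det X| .
\]

\emph{Gaussian approximation.} View $k\times k$ complex matrices as real vectors. Given $\G_{r-1}$, the increment $W_r-W_{r-1}$ is a sum of $N$ i.i.d.\ centered terms, each bounded by $\kappa^{\bigo(1)}N^{-1/2}$. Its covariance $\Sigma_r$ is that of $\sqrt M\,w\psi_r$ under $\Phi_r(\mu_{r-1})$. Let $\bar\Sigma_r$ be the covariance of the same variable under $\bar\mu_r$, which is $\G_s$-measurable. Moments under $\Phi_r(\mu_{r-1})$ are conditional expectations of moments under $\mu_r$, so Lemma~\ref{lem:flow} gives
\[
\pE|\Sigma_r-\bar\Sigma_r|\leq\kappa^{\bigo(1)}N^{-1/2}.
\]
Let $X$ be Gaussian with mean $W_s$ and covariance $\sum_{r=s+1}^{s+\ell}\bar\Sigma_r$. Let $F$ be a bounded function whose derivatives of orders one to three are bounded by $C\kappa^3$. Following Lindeberg, we replace the $N\ell$ terms of $W_{s+\ell}-W_s$, from the last to the first, by independent Gaussian terms with covariances $\bar\Sigma_r/N$. At each replacement, we expand $F$ around the sum of $W_s$, the earlier true terms and the later Gaussian terms. The first order terms have mean zero. The means of the second order terms differ by at most $C\kappa^3\pE|\Sigma_r-\bar\Sigma_r|/N$. The remainders have mean at most $\kappa^{\bigo(1)}N^{-3/2}$. Summing,
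\begin{equation}\label{eq:lindeberg}
|\pE F(W_{s+\ell})-\pE F(X)|\leq\kappa^{\bigo(1)}N^{-1/2}\leq N^{-1/4}.
\end{equation}

\emph{Nondegeneracy.} Under $\bar\mu_{s+1}$, the variable $\sqrt M\,w\psi_{s+1}$ has mean $W_s/\sqrt N$. By the first term of \eqref{eq:m2} and $G_s=I$, the conditional mean of $ww^*$ given the position is at least $(CM)^{-1}I$. For every $k\times k$ matrix $\alpha$, it follows that
\[
\pE|\tr(\alpha X)|^2\geq M\,\bar\mu_{s+1}\big(|\psi_{s+1}\alpha w|^2\big)\geq C^{-1}\nu\big(|\psi_{s+1}\alpha|^2\big)=C^{-1}\tr(\alpha^*K\alpha).
\]
Lemma~\ref{lem:gauss}, applied with $K/C$, gives
\begin{equation}\label{eq:smallball}
\pP\big(\log|\det X|\leq\log V_s-x\big)\leq Ce^{-x/k},\qquad x\in\mathbb R .
\end{equation}

\emph{Conclusion.} Let $H(X)$ be the Hermitian matrix of size $2k$ with zero diagonal blocks and off-diagonal blocks $X$ and $X^*$. Then $\Psi(X)=\frac12\log|\det(\rmi\kappa^{-1}I+H(X))|$. The inverse of $\rmi\kappa^{-1}I+H(X)$ has operator norm at most $\kappa$, so the derivatives of $\Psi$ of order $1\leq j\leq3$ are bounded by $C\kappa^j$. Let $\chi$ be a fixed smooth function with $\one_{(-\infty,0]}\leq\chi\leq\one_{(-\infty,1]}$. Apply \eqref{eq:lindeberg} to $F=\chi(\Psi-\log V_s+x)$ and use \eqref{eq:smallball}. The loss $Z:=\log V_s-\Psi(W_{s+\ell})$ satisfies
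\[
\pP(Z\geq x)\leq Ce^{-x/k}+N^{-1/4},\qquad x\geq0 .
\]
Moreover $\Psi\geq-k\log\kappa$ and $V_s\leq(C\sqrt{NM})^k$, so $Z\leq2k\log N$. Therefore
\[
\pE[e^{\theta Z}]\leq1+\int_0^{2k\log N}\theta e^{\theta x}\big(Ce^{-x/k}+N^{-1/4}\big)\,\rmd x\leq C,
\]
which proves \eqref{eq:key}.
\end{proof}

\section{Technical results}\label{sec:tech}

The following theorem is due to Ruelle \cite{Ruelle}. For the splitting in (iii) when the operators are not injective, see \cite{GQ}.

\begin{thm}[Multiplicative ergodic theorem]\label{thm:MET}
Let $\vartheta$ be as in \A{A:erg}. Let $T(\omega)$ be a measurable and uniformly bounded family of compact operators on a separable Hilbert space $\mathsf H$, and set $\bT_{r,r'}:=T(\vartheta^{r'}\omega)\cdots T(\vartheta^{r+1}\omega)$. There are constants $\lambda_1\geq\lambda_2\geq\cdots\geq-\infty$ such that, almost surely, for all $r\in\mathbb Z$ and $b\geq1$:
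\begin{enumerate}[label=(\roman*)]
\item $n^{-1}\log\sv_b(\bT_{r,r+n})\to\lambda_b$.
\item There is a closed subspace $F_r^b$ of codimension at most $b-1$, a measurable function of $\vartheta^r\omega$, such that $\limsup_nn^{-1}\log\|\bT_{r,r+n}|_{F_r^b}\|\leq\lambda_b$.
\item If $\lambda_k>\lambda_{k+1}$, then $\mathsf H=E_r\oplus F_r$, where $F_r:=F_r^{k+1}$ and $E_r$ is a $k$-dimensional space, also a measurable function of $\vartheta^r\omega$. For $r\leq r'$, $\bT_{r,r'}E_r=E_{r'}$ and $\bT_{r,r'}F_r\subset F_{r'}$. The restriction to $(E_r)$ has exponents $\lambda_1,\dots,\lambda_k$, and $n^{-1}\log\|(\bT_{r-n,r}|_{E_{r-n}})^{-1}\|\to-\lambda_k$.
\end{enumerate}
\end{thm}

Item (ii) is often stated for each vector of $F_r^b$, and the form above follows by the uniform boundedness principle. The last limit in (iii) is the two-sided Oseledets theorem for the restriction to $(E_r)$. That theorem applies because the logarithm of the modulus of the determinant of the restriction is bounded above and has a finite ergodic average, so that it is integrable.

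We also use the inequality of Carbery and Wright \cite[Theorem 8]{CW}. If $D$ is a nonzero real polynomial of degree at most $k$ and $x$ is a standard Gaussian vector, then
\begin{equation}\label{eq:CW}
\pP\big(|D(x)|\leq\varepsilon\|D(x)\|_2\big)\leq C_k\varepsilon^{1/k},\qquad\varepsilon>0,
\end{equation}
where $C_k$ depends only on $k$. It extends to complex coefficients by taking the real or the imaginary part, whichever has the larger norm.

\begin{lemma}\label{lem:gauss}
Let $X$ be a random complex $k\times k$ matrix with mean $A$, whose real and imaginary parts are jointly Gaussian. Let $K$ be a positive definite matrix such that $\pE|\tr(\alpha X)|^2\geq\tr(\alpha^*K\alpha)$ for all $k\times k$ matrices $\alpha$. Then, with $C_k$ depending only on $k$,
\[
\pP\big(|\det X|\leq\varepsilon\det(K+A^*A)^{1/2}\big)\leq C_k\varepsilon^{1/k},\qquad\varepsilon>0 .
\]
\end{lemma}

\begin{proof}
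Write $X=A+\sum_{j=1}^dx_jA_j$, where $d=2k^2$ and $x$ is a standard real Gaussian vector. By \eqref{eq:CW}, it suffices to prove that $\pE|\det X|^2\geq C_k^{-1}\det(K+A^*A)$.

Let $z_0,\dots,z_d$ be independent standard complex Gaussian variables. On the finite-dimensional space of homogeneous polynomials $D$ of degree $k$ in $d+1$ variables, both $\|D(1,x)\|_2$ and $\|D(1+z_0,z_1,\dots,z_d)\|_2$ are norms. They are therefore equivalent, with constants depending only on $k$. Taking $D(y)=\det(y_0A+\sum_jy_jA_j)$, we get
\[
\pE|\det X|^2\geq C_k^{-1}\pE|\det(A+Z)|^2,\qquad Z:=z_0A+\sum_{j=1}^dz_jA_j .
\]
The matrix $Z$ is a circularly symmetric Gaussian, and $\pE|\tr(\alpha Z)|^2=\pE|\tr(\alpha X)|^2$. Let $Z_1$ have independent standard complex Gaussian entries, so that $\pE|\tr(\alpha Z_1K^{1/2})|^2=\tr(\alpha^*K\alpha)$. By assumption, $Z$ has the law of $Z_1K^{1/2}+Z_2$, where $Z_2$ is an independent circularly symmetric Gaussian. Since the determinant is holomorphic, its average over $Z_2$ is its value at $Z_2=0$. By Jensen's inequality,
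\[
\pE|\det(A+Z)|^2\geq\det K\;\pE|\det(AK^{-1/2}+Z_1)|^2 .
\]
By unitary invariance, we may replace $AK^{-1/2}$ by the diagonal matrix of its singular values $d_1,\dots,d_k$. The principal minors of $Z_1$ are orthogonal, and those of size $j$ have second moment $j!$. Hence
\[
\pE|\det(AK^{-1/2}+Z_1)|^2=\sum_{S\subset[k]}(k-|S|)!\prod_{b\in S}d_b^2\geq\prod_{b=1}^k(1+d_b^2)=\frac{\det(K+A^*A)}{\det K}. \qedhere
\]
\end{proof}

\end{document}
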